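\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\tto}{\Rightarrow}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\I}{\mathbf{1}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\w}{w_{ij}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
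\title[Distance to the semicircle]{Two-Sided Bounds for the Distance to the Semicircle Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a random Hermitian matrix with independent upper triangular entries, we bound the distance from the spectral distribution to the semicircle, both above and below, by one explicit functional of the laws of the entries. The distance is defined by smooth test functions, the constants are absolute, and no moments are assumed. The bounds match up to two additive errors, which measure the size of single entries and of the truncated means. In the lower bound, the first error has the optimal order. As a consequence, for asymptotically negligible and asymptotically centered entries, the semicircle law holds if and only if, after deleting $o(n)$ rows and columns, a weak Lindeberg condition holds and the row sums of the truncated variances are close to one on average. For such entries, a single fixed bounded test function decides whether the semicircle law holds.
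\end{abstract}
\maketitle

\section{Introduction}

By a \emph{Wigner matrix} we mean any random Hermitian matrix $W=(\w)_{i,j=1}^n$ for which the variables $\w$, $i\le j$, are independent. A \emph{Wigner ensemble} is a sequence $(W_n)_{n\in\N}$ of such matrices, with $W_n$ of size $n$. The empirical spectral distribution of $W$ and the semicircle distribution are
\[ \mu_W:=\frac1n\sum_{i=1}^n\delta_{\lambda_i(W)}
\qquad\text{and}\qquad
\musc(dx):=\frac1{2\pi}\sqrt{(4-x^2)_+}\,dx. \]
We write $[n]:=\{1,\ldots,n\}$ and $\mu(f):=\int f\,d\mu$, and $\tto$ stands for weak convergence.

The semicircle law $\mu_{W_n}\tto\musc$ goes back to Wigner \cite{Wig58}. For centered entries of variance $1/n$ it holds under the Lindeberg condition; see \cite{Pas73} and \cite[Theorem 2.9]{BS10}. A converse for this case is stated by Girko \cite[Theorem 9.4.1]{Gir90}. G\"otze, Naumov, and Tikhomirov \cite{GNT15} allowed unequal variances whose row sums are bounded and close to $1$ on average; see also \cite{Zhu20,ASTY24}. Chin then proved the following characterization, which is the starting point of this paper.

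\begin{theorem}[characterization, {\cite[Theorem 1.8]{Chi23}}]\label{thm:chin}
Suppose that a Wigner ensemble satisfies
\begin{gather}
\frac1n\sum_{i,j}\bigl|\E[\w;|\w|\le1]\bigr|^2\to0,\label{eq:zero}\\
\frac1n\sum_{i,j}\P(|\w|>\eps)\to0\qquad\text{for all $\eps>0$,}\label{eq:lind}\\
\frac1n\sum_{i\in J_n}\sum_j\E[|\w|^2;|\w|\le1]\to0\qquad\text{whenever $|J_n|=o(n)$.}\label{eq:margin}
\end{gather}
Then $\E\mu_{W_n}\tto\musc$ is equivalent to
\begin{equation}\label{eq:row_one}
\frac1n\sum_i\Bigl|\sum_j\E[|\w|^2;|\w|\le1]-1\Bigr|\to0.
\end{equation}
\end{theorem}

This theorem does not tell us how far the spectrum is from the semicircle when \eqref{eq:row_one} fails by a given amount. It also treats \eqref{eq:margin} and the weak Lindeberg condition \eqref{eq:lind} as hypotheses, although neither is necessary. Indeed, start with a standard Gaussian ensemble, and replace the entries in $\lfloor\sqrt n\rfloor$ rows and columns by variables that equal a random sign with probability $n^{-1/4}$ and vanish otherwise. Then \eqref{eq:lind}, \eqref{eq:margin}, and \eqref{eq:row_one} all fail. The limit is still $\musc$, because the change has rank $o(n)$.

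We address both points with a pair of inequalities valid for every Wigner matrix. For a Wigner matrix $Y$ with bounded centered entries, let $r_i(Y):=\sum_j\E|y_{ij}|^2$ and
\[ M(Y):=\frac1n\sum_i(r_i(Y)-1),\quad
V(Y):=\frac1n\sum_i(r_i(Y)-1)^2,\quad
L(Y):=\frac1n\sum_{i,j}\E|y_{ij}|^4. \]
Given an arbitrary Wigner matrix $W$, define $A=(a_{ij})$, $X=(x_{ij})$, and $p_{ij}$ by
\[ a_{ij}:=\E[\w;|\w|\le1],\quad x_{ij}:=\w\I\{|\w|\le1\}-a_{ij},\quad p_{ij}:=\P(|\w|>1). \]
For $K\subset[n]$, let $H^K$ denote the matrix that agrees with $H$ on $K\times K$ and is zero elsewhere. Put
\[ p_K:=\frac1n\sum_{i,j\in K}p_{ij},\qquad D_K:=V(X^K)+L(X^K)+p_K. \]
We call
\[ \Delta(W):=\min_{K\subset[n]}\bigl(|M(X^K)|+D_K\bigr) \]
the \emph{defect} of $W$. A deleted row has row sum $0$, so deletion has a price: $D_K\ge|K^c|/n$. Our two error terms are
\[ \rho(W):=\frac1n\sum_i\rho_i(W)\qquad\text{and}\qquad
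\alpha(W):=\int\min\{|x|,1\}\,\mu_A(dx), \]
where $\rho_i(W):=\max_j\E\min\{|\w|^2,1\}$. For instance, symmetrically distributed entries with variances $O(1/n)$ give $\rho=O(1/n)$ and $\alpha=0$.

For $k\ge1$ and $f\in C^k(\R)$, let $\|f\|_{(k)}:=\max\{\int|f'|,\|f'\|_\infty,\ldots,\|f^{(k)}\|_\infty\}$, and set
\[ d_k(\mu,\nu):=\sup\bigl\{|\mu(f)-\nu(f)|:\|f\|_{(k)}\le1\bigr\}. \]
Each $d_k$ metrizes weak convergence. Here is our main result.

\begin{theorem}[distance to the semicircle]\label{thm:main}
There are an absolute constant $C$, and constants $C_k$ depending only on $k\ge1$, such that every Wigner matrix $W$ of any size satisfies
\begin{align}
\E d_{15}(\mu_W,\musc)&\le C\bigl(\Delta(W)+\rho(W)+\alpha(W)\bigr),\label{eq:upper}\\
\Delta(W)&\le C_k\bigl(d_k(\E\mu_W,\musc)+\rho(W)+\alpha(W)\bigr).\label{eq:lower}
\end{align}
In particular, after $\rho(W)+\alpha(W)$ is added to each of them, the three quantities $\Delta(W)$, $d_{15}(\E\mu_W,\musc)$, and $\E d_{15}(\mu_W,\musc)$ agree up to absolute factors.
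\end{theorem}

The model for \eqref{eq:lower} is the reversed Berry--Esseen inequality of Hall and Barbour \cite{HB84} for sums of independent variables. There the sum of the squared variances plays the role of $\rho$.

\begin{remark}
\begin{enumerate}
\item The Kolmogorov and $1$-Wasserstein distances dominate $d_1$, so \eqref{eq:lower} holds for them too. We have not tried to optimize the number $15$. However, \eqref{eq:upper} is false for the Kolmogorov distance. To see this, put entries $\pm\sqrt{2/n}$ on a complete bipartite graph with parts of sizes $(1\pm t)n/2$. The right side of \eqref{eq:upper} is $O(t^2+1/n)$, while $\mu_W(\{0\})\ge t$.
\item Suppose that the entries are centered, $|\w|\le B/\sqrt n\le1$, and $M(W)=0$. Restricting to $K$ changes $V$ by $O_B(|K^c|/n)$. Hence $d_{15}(\E\mu_W,\musc)+1/n$ is comparable to $V(W)+1/n$, with constants depending on $B$. The distance is thus quadratic in the deviations that appear in \eqref{eq:row_one}.
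\item Consider the infinite variance example $\w=\xi_{ij}/\sqrt{n\log n}$ from \cite{Chi23}, where $\xi_{ij}$ has density $|x|^{-3}\I\{|x|>1\}$. Here $r_i(X)=1+\log\log n/\log n$, $D_{[n]}=O(1/\log n)$, $\rho=O(1/n)$, and $\alpha=0$. Restricting to $K$ changes $M$ by $O(|K^c|/n)$. So $d_{15}(\E\mu_{W_n},\musc)$ has the exact order $\log\log n/\log n$.
\end{enumerate}
\end{remark}

The lower bound uses only two test functions, and these do not depend on the matrix. Let $\Delta_0(W):=\min_KD_K$. Since $M^2\le V$, we have $\Delta_0\le\Delta\le\Delta_0+\sqrt{\Delta_0}$.

\begin{theorem}[two test functions]\label{thm:test}
There are smooth functions $F_1,F_2\colon\R\to\R$, each equal to a constant outside a compact set, with $\musc(F_1)=\musc(F_2)=0$, and absolute constants $c,C>0$, such that every Wigner matrix $W$ satisfies
\begin{align*}
c\,\Delta_0(W)&\le\E\mu_W(F_1)+C\bigl(\rho(W)+\alpha(W)\bigr),\\
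c\,\Delta(W)&\le\E\mu_W(F_1)+|\E\mu_W(F_2)|+C\bigl(\rho(W)+\alpha(W)\bigr).
\end{align*}
\end{theorem}

We turn to limit theorems. Call a Wigner ensemble \emph{infinitesimal} if
\begin{equation}\label{eq:inf}
\frac1n\sum_i\max_j\P(|\w|>\eps)\to0\qquad\text{for all $\eps>0$.}
\end{equation}
This is \eqref{eq:lind} with the sum over $j$ replaced by a maximum. It allows the usual heavy-tailed ensembles and Erd\H os--R\'enyi graphs of bounded mean degree. It puts no bound on the row sums of the variances.

\begin{theorem}[characterization, infinitesimal version]\label{thm:char}
For an infinitesimal Wigner ensemble, any two of the following statements imply the third.
\begin{enumerate}
\item[(a)] $\mu_{W_n}\tto\musc$ a.s.
\item[(b)] The matrices $A_n$ of truncated means satisfy $\mu_{A_n}\tto\delta_0$.
\item[(c)] There are $K_n\subset[n]$ with $|K_n|/n\to1$ such that
\begin{gather}
\frac1n\sum_{i,j\in K_n}\P(|\w|>\eps)\to0\qquad\text{for all $\eps>0$,}\label{eq:lindK}\\
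\frac1n\sum_{i\in K_n}\Bigl|\sum_{j\in K_n}\Var\bigl(\w\I\{|\w|\le1\}\bigr)-1\Bigr|\to0.\label{eq:rowK}
\end{gather}
\end{enumerate}
Moreover, if \textup{(b)} holds, then \textup{(a)} is equivalent to $\limsup_n\E\mu_{W_n}(F_1)\le0$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Theorem~\ref{thm:chin} is a special case. Condition \eqref{eq:lind} gives \eqref{eq:inf} and \eqref{eq:lindK}. Condition \eqref{eq:zero} gives (b), and lets us replace the variances in \eqref{eq:rowK} by second moments. Condition \eqref{eq:margin} then lets us replace $K_n$ by $[n]$.
\item Statement (a) alone does not imply (c). A counterexample is a typical realization of the matrices with entries $\pm n^{-1/2}$, regarded as a nonrandom ensemble.
\item On $[-2,2]$, the function $F_1$ is a small perturbation of $2(x^4-4x^2+2)$. The last assertion is therefore a relative of the fourth moment theorem of \cite{KNPS12}, in a setting where no moments need exist.
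\end{enumerate}
\end{remark}

The necessity of \eqref{eq:lindK} requires neither centering nor a semicircular limit. For entries with identically distributed moduli and convergent row sums, this phenomenon was found by Jung \cite[Theorem 1.1]{Jun18}.

\begin{proposition}[necessity of the Lindeberg condition]\label{prop:feller}
Suppose that an infinitesimal Wigner ensemble satisfies $\E\mu_{W_n}([-b,b])\to1$ for some $b<\infty$. Then \eqref{eq:lindK} holds for some $K_n\subset[n]$ with $|K_n|/n\to1$.
\end{proposition}

The two bounds together show that finitely many values of the Stieltjes transform $s_\mu(z):=\int(x-z)^{-1}\mu(dx)$ already control the defect.

\begin{corollary}[finitely many points]\label{cor:points}
Let $\Omega$ be a subset of the open upper half-plane with an accumulation point there. Then there are a finite set $\Omega_0\subset\Omega$ and a constant $C_\Omega$ such that every Wigner matrix $W$ satisfies
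\[ \Delta(W)\le C_\Omega\Bigl(\max_{z\in\Omega_0}|s_{\E\mu_W}(z)-s_{\musc}(z)|+\rho(W)+\alpha(W)\Bigr). \]
\end{corollary}

Our last result shows that $\rho$ in \eqref{eq:lower} cannot be replaced by any function that is $o(\rho)$ as $\rho\to0$. It also shows that no fixed bound on the entries, however small, can replace \eqref{eq:inf} in Theorem~\ref{thm:char}.

\begin{proposition}[optimality]\label{prop:opt}
For each integer $\ell\ge3$ there is a Wigner ensemble with real, symmetrically distributed entries satisfying $|\w|\le(\ell-1)^{-1/2}$ such that $\mu_{W_n}\tto\musc$ a.s., statement \textup{(c)} fails, and
\[ \alpha(W_n)=0,\qquad\rho(W_n)\le\frac1{\ell-1},\qquad\Delta(W_n)\ge\frac1{\ell+1}. \]
\end{proposition}

Section~\ref{sec:red} states the bounds for matrices with bounded entries and bounded row sums, which we call regular, and derives \eqref{eq:upper} from that case.

Section~\ref{sec:mom} proves the lower bound for regular matrices. We borrow from \cite[Section 3]{Chi23} the idea of reading $V$ off the second and fourth moments. To this we add a small negative multiple of the sixth moment, which makes it possible to pass to a bounded test function without loss.

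Section~\ref{sec:lift} removes the regularity assumption. The main step bounds the number of rows to be deleted, linearly, by the number of eigenvalues outside $[-3,3]$ and by $n\rho$.

Sections~\ref{sec:res} and~\ref{sec:upper} prove the upper bound for regular matrices. Section~\ref{sec:char} contains the proofs of Theorem~\ref{thm:char}, Proposition~\ref{prop:feller}, and Corollary~\ref{cor:points}, and Section~\ref{sec:opt} proves Proposition~\ref{prop:opt}. The standard inequalities that we use are collected in Appendix~\ref{app}.

From now on, $c$ and $C$ are positive absolute constants that may change from line to line. For $v\in\C^n$ we write $\av v:=n^{-1}\sum_iv_i$, and products of vectors are taken entrywise.

\section{Reduction of the upper bound to regular matrices}\label{sec:red}

Call a Wigner matrix $Y$ \emph{regular} if
\[ \E y_{ij}=0,\qquad|y_{ij}|\le8,\qquad r_i(Y)\le510\qquad\text{for all $i,j$.} \]
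These numbers are simply the ones produced by Section~\ref{sec:lift}.

\begin{theorem}[distance, reduced form]\label{thm:red}
\leavevmode
\begin{enumerate}
\item There are real $f_1,f_2\in C_c^\infty(\R)$ with $\musc(f_1)=\musc(f_2)=0$ such that, for all regular $Y$ and $t\in[-1,1]$,
\[ tM(Y)+V(Y)+L(Y)\le\E\mu_Y(f_1+tf_2)+C\rho(Y). \]
\item For all regular $Y$,
\[ \E d_{15}(\mu_Y,\musc)\le C\bigl(|M(Y)|+V(Y)+L(Y)+\rho(Y)\bigr). \]
\end{enumerate}
\end{theorem}

Deleting rows and columns can only decrease the row sums. Since the matrix of variances is symmetric, for $J\subset K$ we have
\begin{equation}\label{eq:trim}
\sum_i\bigl|r_i(X^K)-r_i(X^{K\setminus J})\bigr|\le2\sum_{i\in J}r_i(X^K).
\end{equation}
On $K\times K$, the matrix $W-A-X^K$ has entries $\w\I\{|\w|>1\}$. The rank of a matrix is at most its number of nonzero entries, so
\begin{equation}\label{eq:rank}
\frac1n\E\rank(W-A-X^K)\le\frac{2|K^c|}n+p_K\le2D_K.
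\end{equation}

\begin{proof}[Proof of \eqref{eq:upper} from Theorem~\ref{thm:red}(2)]
Let $K$ attain the minimum defining $\Delta(W)$. Put $r:=r(X^K)$, $J:=\{i:r_i>2\}$, $K':=K\setminus J$, and $r':=r(X^{K'})$. On $J$ we have $r_i\le2(r_i-1)^2$, so \eqref{eq:trim} gives $\av{r-r'}\le4V(X^K)$. Considering $i\in J$ and $i\notin J$ separately, we also see that
\[ (r_i'-1)^2\le(r_i-1)^2+2(r_i-r_i'). \]
It follows that $|M(X^{K'})|+D_{K'}\le13\Delta(W)$.

The matrix $X^{K'}$ is regular, and $\rho(X^{K'})\le\rho(W)$. By \eqref{eq:rank} and Lemma~\ref{lem:pert},
\[ \E d_1(\mu_W,\mu_{X^{K'}})\le2D_{K'}+\alpha(W). \]
Since $d_{15}\le d_1$, it remains to apply Theorem~\ref{thm:red}(2) to $X^{K'}$.
\end{proof}

\section{Proof of the lower bound for regular matrices}\label{sec:mom}

In this section $Y$ is regular, and we drop it from the notation $r,M,V,L,\rho_i,\rho$. Let $S=(s_{ij})$ with $s_{ij}:=\E|y_{ij}|^2$. Then $s_{ij}\le64\rho_i$. The operator norm of $S$ is at most $510$, because $S$ is symmetric and nonnegative with row sums at most $510$. Write $m_k:=n^{-1}\E\tr Y^k$, so that $m_2=1+M$.

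We expand $\tr Y^k$ over closed walks of length $k$ in $[n]$. Edges are unordered pairs, and loops are allowed. A walk contributes to $m_k$ only if it uses each of its edges at least twice. The following identity is from the proof of \cite[Lemma 3.2]{Chi23}.

\begin{lemma}[the fourth moment]\label{lem:four}
We have $m_4=2\av{r^2}+L-\frac2n\sum_{i,j}s_{ij}^2$. Hence
\[ m_4-4m_2+2\ge2V+L-C\rho. \]
\end{lemma}

\begin{proof}
A contributing walk $(i_1,i_2,i_3,i_4,i_1)$ has $i_1=i_3$ or $i_2=i_4$. By inclusion and exclusion,
\[ \E\tr Y^4=2\sum_i\E\Bigl(\sum_j|y_{ij}|^2\Bigr)^2-\sum_{i,j}\E|y_{ij}|^4. \]
The identity follows from independence within a row. For the inequality, use $\sum_js_{ij}^2\le64\rho_ir_i$.
\end{proof}

\begin{lemma}[the sixth moment]\label{lem:six}
There is an absolute constant $C_0>0$ such that
\[ m_6-15m_2+10\le C_0(V+L+\rho). \]
\end{lemma}

\begin{proof}
Up to relabeling of the vertices, there are finitely many shapes of contributing walks. We estimate the contribution of each shape to $m_6$.

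Suppose that the walk has at most two distinct edges. Their multiplicities are $(6)$, $(4,2)$, or $(3,3)$, and if there are two edges, they share a vertex. The contributions are bounded in modulus by
\[ \frac1n\sum_{i,j}\E|y_{ij}|^6,\qquad\frac1n\sum_{i,j}r_i\E|y_{ij}|^4,\qquad\frac1n\sum_i\Bigl(\sum_j\E|y_{ij}|^3\Bigr)^2, \]
respectively. The first two are at most $CL$, and the third is at most the second by the Cauchy--Schwarz inequality.

Otherwise the walk has three edges, each used twice. Its expectation is bounded in modulus by the product of the three variances. If the graph is not a tree, choose a spanning tree and an edge $\{i,j\}$ outside it. Bound the variance of this edge by $64\rho_i$, and that of any other edge outside the tree by $64$. Summing over the vertices from the leaves toward $i$ gives at most $C\rho$.

There remain five shapes, corresponding to the rooted plane trees with three edges. Two are stars and three are paths. Allowing their vertices to coincide, we bound their total by $2\av{r^3}+3\av{r\,Sr}$. With $u:=r-1$,
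\[ \av{r^3}=1+3M+3V+\av{u^3},\qquad\av{r\,Sr}=1+3M+2V+\av{u\,Su}. \]
So this total is at most $5+15M+CV=15m_2-10+CV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}(1)]
Let
\[ P(x):=2(x^4-4x^2+2)-C_0^{-1}(x^6-15x^2+10). \]
The second, fourth, and sixth moments of $\musc$ are $1$, $2$, and $5$, so $\musc(P)=0$. By the two lemmas,
\[ \E\mu_Y\bigl(P+t(x^2-1)\bigr)\ge tM+V+L-C\rho. \]
The leading coefficient of $P$ is negative, so there is $b\ge3$ with $P(x)+x^2\le0$ for $|x|\ge b$. Take $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-b,b]$. Set $f_1:=\chi P$ and $f_2:=\chi\cdot(x^2-1)$. Both have integral zero against $\musc$. For $|t|\le1$ we have $f_1+tf_2\ge P+t(x^2-1)$ everywhere, which proves the claim.
\end{proof}

\section{Lifting the regularity condition}\label{sec:lift}

Now let $W$ be any Wigner matrix; the symbols $\rho_i,\rho,\alpha$ refer to $W$. For Hermitian $H$, let $N(H,t)$ be the number of eigenvalues outside $[-t,t]$. This is the least rank of a matrix within operator norm distance $t$ of $H$, and therefore
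\begin{equation}\label{eq:weyl}
N(H+H',t+t')\le N(H,t)+N(H',t').
\end{equation}
Put
\[ \theta:=\frac1n\E N(W,3). \]

We use the classical device of symmetrization. Let $\widehat W=(\hat w_{ij}):=W-W'$, where $W'$ is an independent copy of $W$. Take an interval $I\subset(0,\infty)$ and numbers $t_{ij}=t_{ji}\in[0,1]$ with $t_{ii}=0$. Let $\xi_{ij}=\xi_{ji}$ be Bernoulli variables with means $t_{ij}$, independent for $i\le j$ and independent of $\widehat W$. We call
\[ Z:=\bigl(\xi_{ij}\hat w_{ij}\I\{|\hat w_{ij}|\in I\}\bigr)_{i,j=1}^n \]
a \emph{thinning}. Its \emph{graph} has the edge $\{i,j\}$ when $z_{ij}\ne0$.

\begin{lemma}[thinning]\label{lem:thin}
Every thinning satisfies $\E N(Z,6)\le4n\theta$.
\end{lemma}

\begin{proof}
The entries of $2Z-\widehat W$ are $\pm\hat w_{ij}$, with a sign determined by $\xi_{ij}$ and $|\hat w_{ij}|$. Since $\hat w_{ij}$ is symmetrically distributed, $2Z-\widehat W$ has the law of $\widehat W$. Using \eqref{eq:weyl} twice, we get
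\[ \E N(2Z,12)\le2\E N(\widehat W,6)\le4n\theta.\qedhere \]
\end{proof}

We choose the $t_{ij}$ as follows. Given $B>0$ and symmetric weights $b_{ij}\ge0$ with $b_{ii}=0$, maximize $\sum_{i,j}t_{ij}$ subject to $\sum_jt_{ij}b_{ij}\le B$ for all $i$. A maximizer exists by compactness. Call $i$ \emph{saturated} if its constraint is an equality. If $i\ne j$ are both unsaturated, then $t_{ij}=1$, since otherwise we could increase it.

\begin{lemma}[few rows are irregular]\label{lem:rows}
There is $K\subset[n]$ with
\begin{equation}\label{eq:Ksize}
\frac{|K^c|}n+\frac1n\sum_{i,j\in K}\P(|\w|>7)\le C(\theta+\rho)
\end{equation}
such that, for all $i\in K$,
\begin{equation}\label{eq:Krows}
\rho_i\le\frac1{196},\qquad\sum_{j\in K}\P(|\w|>7)\le1,\qquad\sum_{j\in K\setminus\{i\}}\E\min\{|\hat w_{ij}|^2,36\}\le153.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Large entries.} Use $B=1/4$ and the weights $q_{ij}:=\P(|\hat w_{ij}|>6)$ for $i\ne j$. Let $J_1$ be the saturated set, and let $Z$ be the thinning with $I=(6,\infty)$. The edge $\{i,j\}$ is present with probability $t_{ij}q_{ij}$. Given that it is present, no other edge meets it with probability at least $1-\frac14-\frac14$. An isolated edge yields two eigenvalues of modulus greater than $6$. So Lemma~\ref{lem:thin} gives
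\[ \sum_{i,j}t_{ij}q_{ij}\le8n\theta. \]
Hence $|J_1|\le32n\theta$. Moreover, the restriction of $(q_{ij})$ to $J_1^c\times J_1^c$ has total sum at most $8n\theta$ and row sums at most $1/4$.

\emph{Small entries.} Next use $B=144$ and the weights $b_{ij}:=\E[|\hat w_{ij}|^2;|\hat w_{ij}|\le6]$ for $i\ne j$. Let $J_2$ be the saturated set. The restriction of $(b_{ij})$ to $J_2^c\times J_2^c$ has row sums at most $144$.

To bound $|J_2|$, reset $t_{ij}$ to $0$ on $J_2^c\times J_2^c$, and let $Z$ be the resulting thinning with $I=(0,6]$. Then $Z$ is regular, $\rank Z\le2|J_2|$, and
\[ \Sigma:=\E\tr Z^2\ge144|J_2|. \]
Lemma~\ref{lem:four} gives $\E\tr Z^4\le(2\cdot144+36)\Sigma=324\Sigma$. Separate the eigenvalues of $Z$ according to whether they lie in $[-6,6]$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:thin},
\[ \Sigma\le72|J_2|+\bigl(\E N(Z,6)\cdot\E\tr Z^4\bigr)^{1/2}\le\frac\Sigma2+36\sqrt{n\theta\Sigma}. \]
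Thus $\Sigma\le72^2n\theta$ and $|J_2|\le36n\theta$.

\emph{Conclusion.} The set $J_3:=\{i:\rho_i>1/196\}$ has at most $196n\rho$ elements. Let $K:=(J_1\cup J_2\cup J_3)^c$. For $i\in K$ we have $\P(|\w'|\le1)\ge1/2$, and so $\P(|\w|>7)\le2q_{ij}$ for $j\ne i$. Also $\P(|w_{ii}|>7)\le\rho_i$. All the claims follow, the last one because $144+36/4=153$.
\end{proof}

Fix this $K$, and let
\[ U:=\bigl(\w\I\{|\w|\le7\}\bigr)_{i,j=1}^n,\qquad Y:=(U-\E U)^K. \]

\begin{lemma}[comparison]\label{lem:comp}
The matrix $Y$ is regular, $\rho(Y)\le49\rho$, and
\begin{align}
D_K+|M(X^K)-M(Y)|&\le C\bigl(V(Y)+L(Y)+\theta+\rho\bigr),\label{eq:compD}\\
\E d_1(\mu_W,\mu_Y)&\le C\bigl(\theta+\rho+\alpha+\sqrt{\rho L(Y)}\bigr).\label{eq:compmu}
\end{align}
\end{lemma}

\begin{proof}
Let $i,j\in K$. We have $\E|u_{ij}|^2\le49\rho_i\le1/4$. Therefore $|\E u_{ij}|\le1/2$, $|y_{ij}|\le8$, and $\rho(Y)\le49\rho$. Let $U'$ be formed from $W'$ in the same way as $U$. Distinguishing whether $|\w|$ and $|\w'|$ are both at most $7$, we find
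\[ \E|y_{ij}|^2=\tfrac12\E|u_{ij}-u_{ij}'|^2\le3\E\min\{|\hat w_{ij}|^2,36\}+49\P(|\w|>7). \]
By \eqref{eq:Krows}, $r_i(Y)\le459+49+1/4$. So $Y$ is regular.

If $1<|\w|\le7$, then $|y_{ij}|>1/2$. Markov's inequality and Lemma~\ref{lem:rows} now give
\begin{equation}\label{eq:pK}
\tau_i:=\sum_{j\in K}p_{ij}\le4r_i(Y)+1\le C,\qquad p_K\le16L(Y)+C(\theta+\rho).
\end{equation}
We have $\E|y_{ij}-x_{ij}|\le14p_{ij}$, and both variables are bounded by $8$. Hence their second absolute moments differ by at most $Cp_{ij}$, and so do their fourth. In particular, $|r_i(X^K)-r_i(Y)|\le C\tau_i$ for $i\in K$, and both row sums vanish for $i\notin K$. Since $\tau_i^2\le C\tau_i$, we obtain \eqref{eq:compD} from \eqref{eq:pK}.

For \eqref{eq:compmu}, let $A':=(\E U-A)^K$ and write
\[ W-Y=\bigl[(W-U^K)+(A^K-A)\bigr]+A+A'. \]
By \eqref{eq:Ksize}, the bracket has expected rank at most $Cn(\theta+\rho)$. The trace norm of a matrix is at most the sum of the Euclidean norms of its rows. Since $|a'_{ij}|\le7p_{ij}$ and $p_{ij}\le\rho_i$,
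\[ \frac1n\tr|A'|\le\frac7n\sum_{i\in K}\sqrt{\rho_i\tau_i}\le7\sqrt{\rho\,p_K}. \]
Apply Lemma~\ref{lem:pert} to each of the three terms, and then use \eqref{eq:pK}.
\end{proof}

Fix, for the rest of the paper, a smooth $\psi\colon\R\to[0,1]$ that is $0$ on $[-2,2]$ and $1$ outside $(-3,3)$.

\begin{proof}[Proof of Theorem~\ref{thm:test} and of \eqref{eq:lower}]
Let $f_1,f_2$ be as in Theorem~\ref{thm:red}(1), and let $|t|\le1$. By \eqref{eq:compmu} and the arithmetic-geometric mean inequality,
\[ \E\mu_Y(f_1+tf_2)\le\E\mu_W(f_1+tf_2)+\tfrac12L(Y)+C(\theta+\rho+\alpha). \]
So Theorem~\ref{thm:red}(1) gives, with an absolute constant $C'>0$,
\[ tM(Y)+V(Y)+\tfrac12L(Y)+\theta\le\E\mu_W(f_1+tf_2)+C'\theta+C(\rho+\alpha). \]
Set $F_1:=f_1+C'\psi$ and $F_2:=f_2$. As $\theta\le\E\mu_W(\psi)$, the right side is at most
\[ \E\mu_W(F_1)+t\E\mu_W(F_2)+C(\rho+\alpha). \]
Take first $t=0$ and then $t=\operatorname{sgn}M(Y)$. In view of \eqref{eq:compD}, this proves the two inequalities of Theorem~\ref{thm:test}. Finally, \eqref{eq:lower} follows because $|\E\mu_W(F_l)|\le\|F_l\|_{(k)}\,d_k(\E\mu_W,\musc)$ for $l=1,2$.
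\end{proof}

\section{Computation of resolvents}\label{sec:res}

In this section and the next, $Y$ is regular and we use the notation of Section~\ref{sec:mom}. Fix $z$ with $|\re z|\le3$ and $\eta:=\im z\in(0,1]$. Let
\[ G:=(Y-z)^{-1},\qquad g_i:=\E G_{ii},\qquad e_i:=1+zg_i+g_i(Sg)_i,\qquad\kappa:=L+\rho. \]
We expand $G$ in one entry at a time, in the spirit of \cite{KKP96}. The point is to keep every error linear in $\kappa$.

\begin{lemma}[approximate equation]\label{lem:eq}
We have $\av{|e|}\le C\eta^{-6}\kappa$ and $\Var(n^{-1}\tr G)\le C\eta^{-6}\kappa/n$.
\end{lemma}

\begin{proof}
Given $i,j$, let $T$ be the matrix that keeps only the entries $(i,j)$ and $(j,i)$ of $Y$. Let $R=R^{ij}:=(Y-T-z)^{-1}$. Then $R$ is independent of $T$, and
\[ G=R-RTG,\qquad\|G\|,\|R\|\le\eta^{-1},\qquad\|T\|=|y_{ij}|,\qquad\rank T\le2. \]

\emph{Off-diagonal terms.} For a matrix $H$, put
\[ \Gamma_{ij}(H):=|H_{ij}|^2+|(H^2)_{ij}|^2+\sum_k|H_{ik}H_{kj}|^2. \]
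The rows and columns of a matrix have Euclidean norm at most its operator norm. Hence $\sum_j\Gamma_{ij}(G)\le3\eta^{-4}$. For the same reason, $\|G-R\|\le\eta^{-2}|y_{ij}|$ implies
\[ \Gamma_{ij}(R)\le2\Gamma_{ij}(G)+C\eta^{-6}|y_{ij}|^2. \]
Let $\gamma_{ij}:=\E[\Gamma_{ij}(R^{ij})+\Gamma_{ji}(R^{ij})]$. Using $R^{ij}=R^{ji}$, $s_{ij}\le64\rho_i$, and $s_{ij}^2\le\E|y_{ij}|^4$, we get
\begin{equation}\label{eq:gamma}
\frac1n\sum_{i,j}s_{ij}\gamma_{ij}\le C\eta^{-6}\kappa.
\end{equation}

\emph{Variances.} For $i\ne j$, write $G-R=-RTR+RTRTG$. The last matrix has rank at most $2$ and norm at most $\eta^{-3}|y_{ij}|^2$, and
\[ (RTR)_{kk}=y_{ij}R_{jk}R_{ki}+y_{ji}R_{ik}R_{kj}. \]
By the independence of $R$ and $y_{ij}$,
\[ \E\Bigl[\sum_k|G_{kk}-R_{kk}|^2+|\tr G-\tr R|^2\Bigr]\le C\bigl(s_{ij}\gamma_{ij}+\eta^{-6}\E|y_{ij}|^4\bigr). \]
For $i=j$, the matrix $G-R$ has rank at most one, so the left side is at most $2\eta^{-4}s_{ii}\le C\eta^{-4}\rho_i$. Lemma~\ref{lem:es} and \eqref{eq:gamma} yield
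\begin{equation}\label{eq:var}
\sum_k\Var G_{kk}+\Var\tr G\le Cn\eta^{-6}\kappa.
\end{equation}
This contains the second claim.

\emph{The equation.} From $YG=1+zG$ we obtain
\[ e_i=\sum_j\bigl(\E[y_{ij}G_{ji}]+s_{ij}g_ig_j\bigr). \]
Since $\E[y_{ii}G_{ii}]=\E[y_{ii}(G-R^{ii})_{ii}]$, the term $j=i$ has modulus at most $2\eta^{-2}s_{ii}\le C\eta^{-2}\rho_i$. For $j\ne i$, insert
\[ G=R-RTR+RTRTR-(RT)^3G \]
into $\E[y_{ij}G_{ji}]$. The first term contributes $0$. The last contributes at most $\eta^{-4}\E|y_{ij}|^4$ in modulus.

The entry $(RTRTR)_{ji}$ is a sum of four products, and each has a factor $R_{ij}$ or $R_{ji}$. So the third term contributes at most
\[ C\eta^{-2}\E|y_{ij}|^3\sqrt{\gamma_{ij}}\le C\bigl(s_{ij}\gamma_{ij}+\eta^{-4}\E|y_{ij}|^4\bigr) \]
in modulus, where we used $(\E|y_{ij}|^3)^2\le s_{ij}\E|y_{ij}|^4$.

The second term contributes
\[ -s_{ij}\E[R_{ii}R_{jj}]-\E[y_{ij}^2]\E[(R_{ji})^2], \]
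and the last product has modulus at most $s_{ij}\gamma_{ij}$. As $\E[RTR]=0$, we have $|\E R_{kk}-g_k|\le\eta^{-3}s_{ij}$ for each $k$. We also have $\Var R_{kk}\le2\Var G_{kk}+2\eta^{-4}s_{ij}$. Consequently,
\[ \bigl|\E[R_{ii}R_{jj}]-g_ig_j\bigr|\le\Var G_{ii}+\Var G_{jj}+C\eta^{-4}s_{ij}. \]
Altogether, for $j\ne i$,
\[ \bigl|\E[y_{ij}G_{ji}]+s_{ij}g_ig_j\bigr|\le Cs_{ij}\bigl(\gamma_{ij}+\Var G_{ii}+\Var G_{jj}\bigr)+C\eta^{-4}\E|y_{ij}|^4. \]
Sum over $i$ and $j$, and use \eqref{eq:gamma}, \eqref{eq:var}, and $r_i\le510$.
\end{proof}

\section{Proof of the upper bound for regular matrices}\label{sec:upper}

Let $m:=s_{\musc}(z)$. It satisfies $m=-1/(z+m)$. Taking imaginary parts gives $|m|<1$ and
\begin{equation}\label{eq:m}
1-|m|^2=\frac\eta{\eta+\im m}\ge\frac\eta2.
\end{equation}
We compare $g_i$ with $m$ through a quantity that comes from the hyperbolic metric of the upper half-plane. Contraction arguments of this kind are a known tool for such equations; see \cite{HRS07,AEK19}. We need an averaged version that is quadratic in $r-1$.

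\begin{lemma}[stability]\label{lem:stab}
We have $|\av g-m|\le C\eta^{-14}(|M|+V+\kappa)$.
\end{lemma}

\begin{proof}
The number $g_i$ is the value at $z$ of the Stieltjes transform of a probability measure with mean $0$ and second moment $r_i$. By Jensen's inequality,
\[ \im g_i\ge\eta|g_i|^2\qquad\text{and}\qquad\im g_i\ge\frac\eta{r_i+|z|^2}\ge c\eta. \]
Put $h_i:=-1/g_i-z$ and $\zeta_i:=e_i/g_i$. Then $\im h_i\ge0$, $|h_i|\le C/\eta$, and $h_i=(Sg)_i-\zeta_i$. Lemma~\ref{lem:eq} gives $\av{|\zeta|}\le C\eta^{-7}\kappa$.

Let $v_i:=g_i-m$. Since $v_i=g_im(h_i-m)$ and $\im g_i=|g_i|^2(\eta+\im h_i)$,
\begin{equation}\label{eq:beta}
\beta_i:=\frac{|v_i|^2}{\im g_i}=\frac{|m|^2|h_i-m|^2}{\eta+\im h_i}\le C\eta^{-3}.
\end{equation}
We claim that
\begin{equation}\label{eq:contract}
\beta_i\le|m|^2(S\beta)_i+4\eta^{-1}(r_i-1)^2+C\eta^{-4}|\zeta_i|.
\end{equation}
If $|\zeta_i|>\eta/2$, this follows from \eqref{eq:beta}. Suppose that $|\zeta_i|\le\eta/2$. We have $h_i-m=(Sv)_i+(r_i-1)m-\zeta_i$, so the Cauchy--Schwarz inequality gives
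\[ |h_i-m|^2\le\Bigl((S\beta)_i+\frac2\eta|(r_i-1)m-\zeta_i|^2\Bigr)\Bigl((S\im g)_i+\frac\eta2\Bigr). \]
The last factor equals $\im h_i+\im\zeta_i+\eta/2\le\eta+\im h_i$. Substituting into the identity in \eqref{eq:beta} proves \eqref{eq:contract}.

Now average \eqref{eq:contract} over $i$. By symmetry, $\av{S\beta}=\av{r\beta}$. The inequality $|r_i-1|\le\eta/4+(r_i-1)^2/\eta$ and \eqref{eq:beta} give
\[ \av{|r-1|\beta}\le\frac\eta4\av\beta+C\eta^{-4}V. \]
With \eqref{eq:m}, we obtain $\frac\eta4\av\beta\le C\eta^{-11}(V+\kappa)$. As $\im g_i\le1/\eta$, it follows that
\begin{equation}\label{eq:v}
\av{|v|^2}\le C\eta^{-13}(V+\kappa).
\end{equation}

Finally, average the definition of $e_i$ and use $1+zm+m^2=0$. This gives
\[ (z+2m)\av v=\av e-m^2M-2m\av{(r-1)v}-\av{v\,Sv}. \]
The right side has modulus at most $\av{|e|}+|M|+V+C\av{|v|^2}$, while $|z+2m|\ge\eta$. We conclude by Lemma~\ref{lem:eq} and \eqref{eq:v}.
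\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}(2)]
The Cauchy--Schwarz inequality gives $\av{r^2}\le nL$, and so $1\le2\av{r^2}+2V\le2n(L+V)$. Hence $\sqrt{\kappa/n}\le C(V+\kappa)$. By Lemmas~\ref{lem:eq} and~\ref{lem:stab},
\begin{equation}\label{eq:stieltjes}
\E|s_{\mu_Y}(z)-s_{\musc}(z)|\le C\eta^{-14}(|M|+V+\kappa).
\end{equation}

Let $\|f\|_{(15)}\le1$. After subtracting a constant we may assume $|f|\le1$. With $\nu:=\mu_Y-\musc$, we then have
\[ |\nu(\psi f)|\le\mu_Y(\psi)=|\nu(1-\psi)|. \]
Therefore $|\nu(f)|\le|\nu((1-\psi)f)|+|\nu(1-\psi)|$. The two functions on the right are supported in $[-3,3]$, and their derivatives of orders $0$ to $15$ are bounded by $C$. By Lemma~\ref{lem:hs},
\[ d_{15}(\mu_Y,\musc)\le C\int_{-3}^3\int_0^1\eta^{14}\bigl|(s_{\mu_Y}-s_{\musc})(x+\mathrm i\eta)\bigr|\,d\eta\,dx. \]
Take expectations and apply \eqref{eq:stieltjes}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

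\section{Criteria for semicircle convergence}\label{sec:char}

For $0<\eps\le1$ we have
\[ \eps^2\max_j\P(|\w|>\eps)\le\rho_i(W)\le\eps^2+\max_j\P(|\w|>\eps). \]
So an ensemble is infinitesimal exactly when $\rho:=\rho(W_n)\to0$. In that case only $o(n)$ indices have $\rho_i>\sqrt\rho$. Statement (b) of Theorem~\ref{thm:char} means that $\alpha(W_n)\to0$. For every Wigner ensemble, statement (a) is equivalent to $\E\mu_{W_n}\tto\musc$ by \cite[Lemma 1.3]{Chi23}. It remains to translate (c).

\begin{lemma}[vanishing defect]\label{lem:vanish}
If \textup{(c)} holds, then $K_n$ can be chosen so that $X^{K_n}$ is regular and $|M(X^{K_n})|+D_{K_n}\to0$. Conversely, an infinitesimal ensemble with $\Delta(W_n)\to0$ satisfies \textup{(c)}.
\end{lemma}

\begin{proof}
Together, \eqref{eq:rowK} and $|K_n|/n\to1$ say that
\begin{equation}\label{eq:L1}
\av{|r(X^{K_n})-1|}\to0.
\end{equation}
By \eqref{eq:trim} and $\sum_{i\in J}r_i\le|J|+n\av{|r-1|}$, this property survives the deletion of any further $o(n)$ indices.

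Assume (c), and delete the $o(n)$ indices with $r_i(X^{K_n})>2$. Then $X^{K_n}$ is regular. Both $|M(X^{K_n})|$ and $V(X^{K_n})$ are bounded by the left side of \eqref{eq:L1}, and $p_{K_n}\to0$ by \eqref{eq:lindK}. If $x_{ij}'$ is an independent copy of $x_{ij}$, then for $\eps\le1$,
\[ \E|x_{ij}|^4\le\E|x_{ij}-x_{ij}'|^4\le8\eps^2\E|x_{ij}|^2+32\P(|\w|>\eps). \]
So $\limsup_nL(X^{K_n})\le16\eps^2$ for every such $\eps$.

For the converse, let $K_n$ attain $\Delta(W_n)$. Then \eqref{eq:L1} holds. Delete the indices with $\rho_i>\sqrt\rho$. On the remaining rows $|a_{ij}|\le\rho^{1/4}\to0$. Hence, for fixed $\eps>0$ and large $n$,
\[ \P(|\w|>\eps)\le p_{ij}+(2/\eps)^4\E|x_{ij}|^4 \]
on these rows. This gives \eqref{eq:lindK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Assume (b). By Theorem~\ref{thm:main}, (a) is equivalent to $\Delta(W_n)\to0$, which is equivalent to (c) by Lemma~\ref{lem:vanish}. Clearly (a) implies $\E\mu_{W_n}(F_1)\to0$. If $\limsup_n\E\mu_{W_n}(F_1)\le0$, then Theorem~\ref{thm:test} gives $\Delta_0(W_n)\to0$. Hence $\Delta(W_n)\to0$, and (a) holds.

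Now assume (a) and (c). Let $Y_n:=X^{K_n}$ be as in Lemma~\ref{lem:vanish}. Theorem~\ref{thm:red}(2) gives $\E\mu_{Y_n}\tto\musc$. From \eqref{eq:rank} and Lemma~\ref{lem:pert} we get $\E\mu_{Y_n+A_n}\tto\musc$. By \eqref{eq:weyl},
\[ N(A_n,6)\le\E N(Y_n+A_n,3)+\E N(Y_n,3)=o(n). \]
Form $\widetilde A_n$ from $A_n$ by replacing the eigenvalues outside $[-6,6]$ with $0$. This changes $A_n$ by a matrix of rank $o(n)$, so $\E\mu_{Y_n+\widetilde A_n}\tto\musc$. These measures have bounded fourth moments, by Lemma~\ref{lem:four} and $\|\widetilde A_n\|\le6$. Their second moments therefore converge:
\[ 1+M(Y_n)+\frac1n\tr\widetilde A_n^2\to1. \]
Thus $n^{-1}\tr\widetilde A_n^2\to0$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feller}]
Conditions \eqref{eq:inf} and \eqref{eq:lindK} are unaffected when $W_n$ is multiplied by a positive constant. So we may assume $b=3$, that is, $\theta\to0$. Take $K_n$ from Lemma~\ref{lem:rows} and delete the indices with $\rho_i>\sqrt\rho$. Then $|K_n|/n\to1$.

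Fix $\eps\in(0,1)$. Let $q_{ij}:=\P(|\hat w_{ij}|>\eps)$ for distinct $i,j\in K_n$, and let $q_{ij}:=0$ otherwise. Then $q^*:=\max_{i,j}q_{ij}\le8\eps^{-2}\sqrt\rho\to0$. By \eqref{eq:Krows}, $\sum_jq_{ij}\le153\eps^{-2}$.

Choose an integer $l>36\eps^{-2}$, and let $t:=\eps^2/(306(l+1))$. Consider the thinning with $I=(\eps,\infty)$, where $t_{ij}=t$ for distinct $i,j\in K_n$ and $t_{ij}=0$ otherwise. Each vertex of its graph has expected degree at most $1/(2(l+1))$. So a given star with center $i$ and leaves $j_1,\ldots,j_l$ is a connected component with probability at least $\frac12t^lq_{ij_1}\cdots q_{ij_l}$. Such a component has an eigenvalue greater than $\eps\sqrt l>6$. Summing over all stars and using Lemma~\ref{lem:thin}, we get
\[ \frac{t^l}{2\,l!}\cdot\frac1n\sum_i\Bigl(\sum_jq_{ij}-lq^*\Bigr)_+^l\le4\theta\to0. \]
By Jensen's inequality, $n^{-1}\sum_{i,j}q_{ij}\to0$.

For large $n$ and distinct $i,j\in K_n$, we have $\P(|\w'|\le\eps)\ge1/2$, and hence $\P(|\w|>2\eps)\le2q_{ij}$. The diagonal terms in \eqref{eq:lindK} are negligible by \eqref{eq:inf}. Since $K_n$ does not depend on $\eps$, the proof is complete.
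\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:points}]
Let $\mathcal B$ be the Banach space of complex $C^{15}$ functions with $\|f\|_{(15)}<\infty$, taken modulo constants. The map $z\mapsto\phi_z:=(\cdot-z)^{-1}$ is analytic from $\C\setminus\R$ to $\mathcal B$. By the Hahn--Banach theorem and the identity theorem, the closed span of $\{\phi_z,\phi_{\bar z}:z\in\Omega\}$ contains $\phi_z$ for every nonreal $z$. For $f\in C_c^\infty(\R)$, it therefore contains the Poisson integrals
\[ \frac1{2\pi\mathrm i}\int f(t)(\phi_{t+\mathrm i\eta}-\phi_{t-\mathrm i\eta})\,dt. \]
These converge to $f$ in $\mathcal B$ as $\eta\downarrow0$. Hence the closed span contains $F_1$ and $F_2$.

Given $\delta>0$, approximate $F_1$ and $F_2$ within $\delta$ by finite linear combinations, and let $\Omega_0$ be the set of points used. Theorem~\ref{thm:test} gives
\[ \Delta(W)\le C_{\Omega,\delta}\max_{z\in\Omega_0}|s_{\E\mu_W}(z)-s_{\musc}(z)|+C\delta\,d_{15}(\E\mu_W,\musc)+C(\rho+\alpha). \]
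Apply \eqref{eq:upper} to the middle term, and choose $\delta$ so small that the resulting multiple of $\Delta(W)$ can be absorbed on the left.
\end{proof}

\section{Optimality of the error term}\label{sec:opt}

It is familiar from tridiagonal models \cite{Tro84} that $\musc$ is a scale mixture of arcsine laws. We need the corresponding fact for regular graphs of degree $\ell\ge3$. Let
\[ a:=\frac{\ell(\ell-1)}{(\ell-2)^2},\qquad b:=\frac{4(\ell-1)}{(\ell-2)^2},\qquad\nu_\ell(dx):=\frac{a}{1+b(1-x^2/4)}\,\musc(dx). \]
This is the Kesten--McKay law rescaled to $[-2,2]$. Consider $\ell$-regular graphs on $N\to\infty$ vertices with $o(N)$ cycles of each fixed length. McKay \cite{McK81} proved that the spectral distributions of their adjacency matrices, divided by $\sqrt{\ell-1}$, converge to $\nu_\ell$. Random regular graphs show that such a sequence exists, with $N$ running through all large even integers. (Regular graphs with i.i.d.\ weights are studied in \cite{GKMN14,ASTY24}.)

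Write $\mu^{(u)}$ for the image of a measure $\mu$ under $x\mapsto\sqrt u\,x$.

\begin{lemma}[scale mixture]\label{lem:mix}
There is a probability measure $\omega$ on $[0,1]$ such that $\musc=\int\nu_\ell^{(u)}\,\omega(du)$.
\end{lemma}

\begin{proof}
Let $\lambda(du):=\frac32bu(1+b(1-u))^{-5/2}\,du$ on $(0,1)$. With $v:=x^2/4$, the density of $\musc^{(u)}$ at $x$ is $\sqrt{(u-v)_+}/(\pi u)$. For $v<u<1$,
\[ \frac d{du}\Bigl(\frac{u-v}{1+b(1-u)}\Bigr)^{3/2}=\frac32\cdot\frac{(1+b(1-v))\sqrt{u-v}}{(1+b(1-u))^{5/2}}. \]
Hence the density of $\int\musc^{(u)}\lambda(du)$ on $[-2,2]$ is
\[ \frac{b(1-v)^{3/2}}{\pi(1+b(1-v))}=\frac{\sqrt{1-v}}\pi\Bigl(1-\frac1{1+b(1-v)}\Bigr). \]
In other words,
\[ \musc=a^{-1}\nu_\ell+\int\musc^{(u)}\,\lambda(du). \]
Comparing total masses shows that $\lambda$ has mass $1-a^{-1}<1$. We may therefore iterate this identity. The claim follows with $\omega:=a^{-1}\sum_{k\ge0}\lambda_k$, where $\lambda_k$ is the $k$-th multiplicative convolution power of $\lambda$ and $\lambda_0:=\delta_1$.
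\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $N:=2\lfloor\sqrt n/2\rfloor$, and take an $\ell$-regular graph on $N$ vertices from a sequence as above. Choose nonrandom $u_1,\ldots,u_N\in[0,1]$, depending on $N$, whose empirical distribution converges to $\omega$. Let $W_n$ be block diagonal, with $N$ blocks of size $N$ and a zero block of size $n-N^2=o(n)$. In the $k$-th block, put the entries $\pm\sqrt{u_k/(\ell-1)}$ on the edges of the graph, with independent uniform signs. For the finitely many $n$ for which no graph is available, let $W_n:=0$.

For any fixed radius, all but $o(N)$ of the balls in the graph are trees. On a tree, the signs can be removed by conjugating with a diagonal matrix of signs. So the signs change each moment of the spectral distribution of a block by $o(1)$, uniformly over their choice. All blocks have norm at most $\ell$. McKay's theorem and Lemma~\ref{lem:mix} now give $\mu_{W_n}\tto\musc$ for every choice of signs.

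Clearly $\alpha(W_n)=0$ and $\rho(W_n)\le1/(\ell-1)$. For any $K$, each row of $X^K$ has at most $\ell$ entries with nonzero variance. With $r:=r(X^K)$, the Cauchy--Schwarz inequality gives
\[ D_K\ge\av{(r-1)^2+r^2/\ell}\ge\frac1{\ell+1}. \]
Thus $\Delta(W_n)\ge1/(\ell+1)$, and (c) fails by the first part of Lemma~\ref{lem:vanish}.
\end{proof}

\appendix
\section{Standard inequalities}\label{app}

\begin{lemma}[perturbation]\label{lem:pert}
For $n\times n$ Hermitian matrices $H$ and $Q$,
\[ d_1(\mu_{H+Q},\mu_H)\le\int\min\{|x|,1\}\,\mu_Q(dx)\le\frac1n\min\{\rank Q,\tr|Q|\}. \]
\end{lemma}

\begin{proof}
Write $Q=Q_1+Q_2$, where $Q_1$ is the part of the spectral decomposition with eigenvalues outside $[-1,1]$. Let $\|f\|_{(1)}\le1$. Adding $Q_1$ moves the spectral distribution function by at most $n^{-1}\rank Q_1$ in the supremum norm \cite[Theorem A.43]{BS10}. Since $\int|f'|\le1$, the integral of $f$ moves by at most the same amount. By Lidskii's theorem \cite[Section III.4]{Bha97}, adding $Q_2$ moves the ordered eigenvalues by at most $\tr|Q_2|$ in total. Since $|f'|\le1$, the integral of $f$ moves by at most $n^{-1}\tr|Q_2|$. Adding the two bounds gives the first inequality, and the second is immediate.
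\end{proof}

\begin{lemma}[Efron--Stein inequality]\label{lem:es}
Let $\Phi$ be a bounded complex function of independent variables $\xi_1,\ldots,\xi_N$. For each $k$, let $\Phi_k$ be a bounded function of the variables other than $\xi_k$. Then
\[ \Var\Phi:=\E|\Phi-\E\Phi|^2\le\sum_k\E|\Phi-\Phi_k|^2. \]
\end{lemma}

\begin{proof}
Apply \cite[Theorem 3.1]{BLM13} to the real and imaginary parts.
\end{proof}

\begin{lemma}[Helffer--Sj\"ostrand bound]\label{lem:hs}
If $\phi\in C^{15}(\R)$ is supported in $[-3,3]$, and $\mu,\nu$ are probability measures, then
\[ |\mu(\phi)-\nu(\phi)|\le C\max_{0\le k\le15}\|\phi^{(k)}\|_\infty\int_{-3}^3\int_0^1\eta^{14}\bigl|(s_\mu-s_\nu)(x+\mathrm i\eta)\bigr|\,d\eta\,dx. \]
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and let
\[ \tilde\phi(x+\mathrm i\eta):=\chi(\eta)\sum_{k=0}^{14}\phi^{(k)}(x)\frac{(\mathrm i\eta)^k}{k!}. \]
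Then $|\bar\partial\tilde\phi|\le C|\eta|^{14}\max_{0\le k\le15}\|\phi^{(k)}\|_\infty$. The Cauchy--Pompeiu formula gives $\phi(t)=\pi^{-1}\int_\C\bar\partial\tilde\phi(z)(t-z)^{-1}\,d^2z$ for real $t$. Integrate this against $\mu-\nu$, and use $s_\mu(\bar z)=\overline{s_\mu(z)}$ and the same identity for $\nu$.
\end{proof}

\end{document}
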